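# General and Fractional Hypertree Decompositions: The Exact Approximation Threshold at Width Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischl, Gottlob and Pichler proved that deciding $\mathit{ghw}(H)\le 2$ and deciding $\mathit{fhw}(H)\le 2$ are NP-complete, where $\mathit{ghw}$ and $\mathit{fhw}$ denote the generalized and the fractional hypertree width of a hypergraph $H$. We strengthen their theorem to a gap theorem and show that the gap is optimal. For every $\varepsilon>0$, it is NP-hard to distinguish $\mathit{ghw}(H)\le 2$ from $\mathit{fhw}(H)>3-\varepsilon$. Conversely, for either measure, if $H$ has width at most 2, then a decomposition of width at most 3 can be computed in polynomial time.

We also prove lower bounds for larger fixed widths, without matching algorithms. For every rational $k\ge2$, it is NP-hard to distinguish $\mathit{fhw}(H)\le k$ from $\mathit{fhw}(H)>3k/2-\varepsilon$. This settles the recognition problem for $2<k<3$, which they left open. For rational $k\ge 6$, the same holds with $2k-12$ in place of $3k/2-\varepsilon$.

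## 1 Introduction and Background

**Research Challenges Tackled.** A Boolean conjunctive query or a constraint satisfaction problem can be solved in polynomial time if its hypergraph comes with a generalized hypertree decomposition (GHD) [10] or a fractional hypertree decomposition (FHD) [12] of bounded width. The width governs the exponent of the running time, so even a small loss in width matters.

Let Check(GHD, $k$) and Check(FHD, $k$) be the problems of deciding $\mathit{ghw}(H)\le k$ and $\mathit{fhw}(H)\le k$ for a fixed $k$. Gottlob, Miklós and Schwentick [11] proved Check(GHD, 3) NP-complete. Fischl, Gottlob and Pichler [7] proved both problems NP-complete for $k=2$; see also the journal version [8]. Their theorem separates $\mathit{fhw}(H)\le2$ from $\mathit{fhw}(H)>2$. It does not exclude an efficient algorithm that returns an FHD of width $2.01$ whenever width 2 is possible.

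> **Research Challenge 1:** What is the smallest width that can be guaranteed in polynomial time for hypergraphs of width at most 2?

The reduction in [7] extends to rational $k\ge3$. The thresholds strictly between 2 and 3 are left open there.

> **Research Challenge 2:** For which rational $k$ is Check(FHD, $k$) hard, and how well can a fixed width $k$ be approximated?

**Background.** Hypertree width is at most $3\,\mathit{ghw}+1$ [1] and can be checked in polynomial time for a fixed bound [10]. This gives a GHD of width at most 7 when $\mathit{ghw}(H)\le2$. For fixed $k$ and $\mathit{fhw}(H)\le k$, Marx [15] computes an FHD of width $O(k^3)$. Korchemna, Lokshtanov, Saurabh, Surianarayanan and Xue [14] improve this to $O(k\log^2k)$.

More is known for restricted inputs. Check(FHD, $k$) is tractable under bounded multi-intersections [9], and bounded rank allows a fixed-parameter 4-approximation [13].

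Bonnet [4] recently proved that treewidth is NP-hard to approximate within any constant factor. Such hardness transfers to $\mathit{fhw}$, as observed in [14]. Those instances have unbounded width, however, so they say nothing about a fixed $k$.

**Main Results.** Our first two results answer Research Challenge 1. Unless P = NP, the answer is 3 for both measures.

> **Main Result 1** (Theorem 3.1(a))**:** For every $\varepsilon>0$, it is NP-hard to distinguish $\mathit{ghw}(H)\le2$ from $\mathit{fhw}(H)>3-\varepsilon$.

Since $\mathit{fhw}\le\mathit{ghw}$, this contains both hardness results of [7] for $k=2$.

> **Main Result 2** (Theorem 4.1)**:** If $\mathit{fhw}(H)\le2$, an FHD of width at most 3 can be computed in polynomial time. If $\mathit{ghw}(H)\le2$, a GHD of width at most 3 can be computed in polynomial time.

No bound on rank, degree or intersections is assumed. Our third result answers the first half of Research Challenge 2 and gives lower bounds for the second half.

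> **Main Result 3** (Theorem 3.1(b),(c) and Corollary 3.6)**:** For rational $k$, Check(FHD, $k$) is tractable if $k<2$ and NP-complete if $k\ge2$. For $k\ge 2$ and $\varepsilon>0$, it is NP-hard to distinguish $\mathit{fhw}(H)\le k$ from $\mathit{fhw}(H)>3k/2-\varepsilon$. For $k\ge6$, it is also NP-hard to distinguish it from $\mathit{fhw}(H)>2k-12$.

## 2 Preliminaries

### 2.1 Hypergraphs, Covers and Decompositions

Hypergraphs are nonempty and have no isolated vertices. Two vertices are adjacent in the *primal graph* $G$ of $H$ if they lie in a common edge. For a vertex set $X$, let $N(X)$ be the set of vertices outside $X$ with a neighbour in $X$, and let $N[X]=X\cup N(X)$. We identify components with their vertex sets.

A *fractional edge cover* of $X$ assigns nonnegative weights to the edges so that every vertex of $X$ receives total weight at least 1. The least possible sum of weights is $\rho^*(X)$. With integral weights it is $\rho(X)$. Both functions are monotone and subadditive.

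A *tree decomposition* (TD) of $G$ is a tree $T$ with bags $B_u\subseteq V(G)$ such that adjacent vertices share a bag and the bags containing any one vertex form a nonempty subtree. We use two standard facts: every clique lies in a bag, and the bags meeting a connected vertex set form a subtree. The *adhesion* of a tree edge $uu'$ is $B_u\cap B_{u'}$.

A GHD (an FHD) of $H$ of width at most $k$ is a TD of $G$ together with an integral (a fractional) edge cover of weight at most $k$ for each bag. The least such $k$ is $\mathit{ghw}(H)$ (respectively $\mathit{fhw}(H)$).

A *minimal triangulation* of a graph is an inclusion-minimal chordal supergraph on the same vertices. One can be computed in polynomial time, together with its maximal cliques, of which there are at most as many as vertices [17].

### 2.2 Label Cover

An instance consists of variables, a finite alphabet $\Sigma$, and a nonempty list of constraints. A constraint $\kappa$ has two distinct variables $x,x'$ and maps $\varphi_{\kappa,x},\varphi_{\kappa,x'}:\Sigma\to\Sigma$. Labels $a$ for $x$ and $a'$ for $x'$ satisfy $\kappa$ if $\varphi_{\kappa,x}(a)=\varphi_{\kappa,x'}(a')$.

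**Theorem 2.1** ([2, 16]). *For every $\delta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from instances in which every labelling satisfies less than a $\delta$-fraction of the constraints.*

## 3 NP-Hardness of Approximation

**Theorem 3.1.** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish*

* *(a) $\mathit{ghw}(H)\le2$ from $\mathit{fhw}(H)>3-\varepsilon$;*
* *(b) $\mathit{fhw}(H)\le k$ from $\mathit{fhw}(H)>3k/2-\varepsilon$, for each fixed rational $k\ge2$;*
* *(c) $\mathit{fhw}(H)\le k$ from $\mathit{fhw}(H)>4\lfloor k/2\rfloor-8-\varepsilon$, for each fixed rational $k\ge6$. If $k$ is an integer, the yes-instances even satisfy $\mathit{ghw}(H)\le k$.*

Note that $4\lfloor k/2\rfloor-8>2k-12$.

We take four ideas from [7]: adjacent pairs $y,y'$ that store bits along a long path of bags, vertices that act as a clock, universal vertices split between two edges, and repetition of all checks until the stored bits are stable. To obtain a gap, we nest the checks at many time scales. A cover of bounded weight cannot cheat substantially at all scales. This use of layers is in the spirit of [6], and our indexing of bits by subsets of $\Sigma$ is the long code of [3].

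### 3.1 From Cover Systems to Hypergraphs

A *cover system* $\mathcal S=(G,\mathcal F)$ consists of a graph $G$ and an indexed family $\mathcal F$ of functions $V(G)\to[0,1]\cap\mathbb Q$, each supported on a clique. A *cover* of $Z\subseteq V(G)$ is a map $\gamma:\mathcal F\to\mathbb R_{\ge0}$ with $\sum_f\gamma(f)f(v)\ge1$ for all $v\in Z$. Its weight is $\sum_f\gamma(f)$. Let $\operatorname{width}(\mathcal S)$ be the least $w$ such that $G$ has a TD in which every bag has a cover of weight at most $w$.

Let $M\ge2$ be an integer such that all values $Mf(v)$ are integers. The hypergraph $H_M(\mathcal S)$ has vertex set $V(G)\times\mathbb Z_M$ and two kinds of edges:

* *small edges*: all two-element sets $\{(v,i),(v',i')\}$ with $v=v'$ or $vv'\in E(G)$;
* *shifts*: the nonempty sets $f^{(i)}=\{(v,i+j): v\in V(G),\ 0\le j<Mf(v)\}$, for $f\in\mathcal F$ and $i\in\mathbb Z_M$.

**Lemma 3.2.** *Let $H=H_M(\mathcal S)$. Then $\mathit{fhw}(H)\le\operatorname{width}(\mathcal S)$. Moreover, if $\mathit{fhw}(H)\le w<M/2$, then $\operatorname{width}(\mathcal S)\le w/(1-2w/M)$.*

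*Proof.* Given a TD of $G$, replace each bag $Z$ by $Z\times\mathbb Z_M$. Given a cover $\gamma$ of $Z$, put weight $\gamma(f)/M$ on $f^{(i)}$ for each $f$ and $i$. Each copy of $v$ lies in $f^{(i)}$ for exactly $Mf(v)$ values of $i$. This proves the first statement.

Now take an FHD of $H$ of width at most $w$, and put $Z_u=\{v:\{v\}\times\mathbb Z_M\subseteq B_u\}$. The nodes $u$ with $v\in Z_u$ form an intersection of subtrees. The set $\{v,v'\}\times\mathbb Z_M$ is a clique whenever $v,v'$ are equal or adjacent. Hence the sets $Z_u$ form a TD of $G$.

In the cover of $B_u$, move the weight of each shift to one function from which it arises, and call the result $\gamma$. For $v\in Z_u$, sum the covering inequalities of the $M$ copies of $v$. Small edges contribute at most $2w$, so $M\sum_f\gamma(f)f(v)\ge M-2w$. Rescaling $\gamma$ completes the proof. ∎

In our reductions all function values have a constant common denominator. A sufficiently large constant $M$ therefore transfers a gap for cover systems to hypergraphs with arbitrarily small loss.

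### 3.2 Threads at Many Time Scales

Fix a Label Cover instance and a constant $d$. Let $\Theta$ be the set of pairs $(\kappa,A)$, where $\kappa$ is a constraint and $A\subseteq\Sigma$.

**Times.** Let $P$ be an ordered list of *positions*. It begins and ends with an *idle* position. In between come $4|\Theta|+1$ *rounds*, each with one position for every variable.

A *time* is an element of $P^d$. Times are ordered lexicographically, from $\min$ to $\max$. A time is *proper* if it has no idle coordinate. For a prefix $\pi$, the *block* $[\pi]$ is the interval of all times extending $\pi$. Its endpoints are $\operatorname{first}[\pi]$ and $\operatorname{last}[\pi]$. For a time $\tau$ and a *depth* $j\in\{1,\dots,d\}$, put
$$\Delta_j(\tau)=[\tau_{<j}]\setminus[\tau_{\le j}].$$
These are the times that first differ from $\tau$ in coordinate $j$. The sets $\Delta_1(\tau),\dots,\Delta_d(\tau)$ are pairwise disjoint.

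**Threads and options.** For each depth $j$, each $\pi\in P^{j-1}$ and each $\theta\in\Theta$, create a *thread* consisting of two vertices $y_{\pi,\theta}$ and $y'_{\pi,\theta}$. It has depth $j$ and block $[\pi]$.

An *option* with time $\tau$ is a pair $o=(\tau,\sigma)$ with $\sigma\in\Sigma^d$. We define which vertices of the above thread $o$ *keeps*, where $\theta=(\kappa,A)$.

* If $\tau\notin[\pi]$, it keeps neither.
* If $\tau\in[\pi]$ and $\tau_j$ is a position of a variable $x$ of $\kappa$, it keeps only $y'_{\pi,\theta}$ when $\varphi_{\kappa,x}(\sigma_j)\in A$, and only $y_{\pi,\theta}$ otherwise.
* In all other cases it keeps both.

**The graph.** Each of our two constructions adds further vertices and assigns to every vertex a nonempty interval of times, called its *core*. The core of $y_{\pi,\theta}$ always ends at $\operatorname{first}[\pi]$, and the core of $y'_{\pi,\theta}$ always begins at $\operatorname{last}[\pi]$. Two vertices are adjacent in $G$ if their cores intersect or they form a thread. Let $L$ and $R$ be the sets of vertices whose cores contain $\min$ and $\max$, respectively. Both are cliques.

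The next three lemmas hold for every graph of this form.

**Lemma 3.3.** *If the instance is satisfiable, then $G$ has a TD with one bag $B_\tau$ for each time $\tau$, and there are options $o(\tau)$ with time $\tau$, such that the following holds for all $v\in B_\tau$. If $v$ is a thread vertex whose block contains $\tau$, then $o(\tau)$ keeps $v$. Otherwise the core of $v$ contains $\tau$.*

*Proof.* Fix a satisfying labelling. In $o(\tau)$, let $\sigma_j$ be the label of the variable at position $\tau_j$, or any label if $\tau_j$ is idle.

Consider a thread $y,y'$ with block $[\pi]$ and $\theta=(\kappa,A)$. Let $b$ be the common image of the two labels under the maps of $\kappa$. If $b\in A$, extend the core of $y'$ back to $\operatorname{first}[\pi]$. Otherwise extend the core of $y$ to $\operatorname{last}[\pi]$. Let $B_\tau$ consist of the vertices whose resulting interval contains $\tau$. Adjacent vertices now have intersecting intervals, so these bags, in time order, form a TD.

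For $\tau\in[\pi]$, the option $o(\tau)$ keeps the extended vertex of the thread. The other vertex lies in $B_\tau$ only at an endpoint of $[\pi]$. There the relevant coordinate is idle, so both vertices are kept. ∎

Now take any TD of $G$. Its *main path* is a path of the tree from a bag containing $L$ to a bag containing $R$.

**Lemma 3.4.** *There are bags $Z_\tau$ on the main path, advancing weakly as $\tau$ increases, such that $Z_\tau$ contains every vertex of $L\cup R$ whose core contains $\tau$. Each $Z_\tau$ meets every path of $G$ from $L$ to $R$.*

*Proof.* Let $R_\tau$ be the set of vertices of $R$ whose core contains $\tau$. This set grows with $\tau$. Let $Z_\tau$ be the first bag on the main path that contains $R_\tau$.

A vertex $v\in L$ occupies an initial part of the main path, and a vertex $v'\in R$ occupies a final part. If both cores contain $\tau$, then some bag contains $v$ and $v'$, and so does the nearest bag on the main path. Thus $v$ lies in the first main-path bag containing $v'$. As this holds for every $v'\in R_\tau$, we get $v\in Z_\tau$.

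The last statement holds because the bags meeting a connected set form a subtree. ∎

Fix $w,\eta>0$. Let $\tau$ be a proper time and $j$ a depth. Put $\pi=\tau_{<j}$, and let $x$ be the variable at position $\tau_j$. We call $\tau$ *decodable at depth $j$* if the following two conditions hold.

* $Z_\tau$ meets every thread with block $[\pi]$.
* There are $q\in[0,1]$ and nonnegative measures $\mu,\mu'$ on $\Sigma$ with $\mu(\Sigma)+\mu'(\Sigma)\le w$ such that, for every $\theta=(\kappa,A)$ with $x$ a variable of $\kappa$,

$$
\begin{aligned}
y_{\pi,\theta}\in Z_\tau&\ \Longrightarrow\ \mu\big(\varphi_{\kappa,x}^{-1}(\Sigma\setminus A)\big)\ge(1-q)\,\mu(\Sigma)+\eta,\\
y'_{\pi,\theta}\in Z_\tau&\ \Longrightarrow\ \mu'\big(\varphi_{\kappa,x}^{-1}(A)\big)\ge q\,\mu'(\Sigma)+\eta .
\end{aligned}\tag{1}
$$

**Lemma 3.5.** *If every proper time is decodable at some depth, then some labelling satisfies at least an $(\eta/(2w))^2$-fraction of the constraints.*

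*Proof.* We first claim that there are a depth $j$ and a prefix $\pi\in P^{j-1}$ such that, for every non-idle $p$, the block $[\pi p]$ contains a proper time $\tau^p$ decodable at depth $j$. Otherwise we could choose non-idle $p_1,p_2,\dots,p_d$ in turn so that no proper time in $[p_1\cdots p_j]$ is decodable at depth $j$. The proper time $(p_1,\dots,p_d)$ would then be decodable at no depth.

The bags $Z_{\tau^p}$ advance along the main path as $p$ increases. Each of the $2|\Theta|$ thread vertices with block $[\pi]$ enters and leaves this sequence at most once. Hence there is a round in which all these bags contain the same subset $Z$ of those vertices. This round supplies $q_x,\mu_x,\mu'_x$ satisfying (1) for every variable $x$.

Consider a constraint $\kappa$, with its variables named so that $q:=q_x\le q_{x'}$. Let $\nu$ be the image of $\mu_x$ under $\varphi_{\kappa,x}$, and let $\nu'$ be the image of $\mu'_{x'}$ under $\varphi_{\kappa,x'}$. We show that some $b\in\Sigma$ has both $\nu(b)\ge\eta/2$ and $\nu'(b)\ge\eta/2$.

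Suppose not. Consider the polytope of all $z\in[0,1]^\Sigma$ with
$$\sum_b\nu(b)(1-z_b)\le(1-q)\,\nu(\Sigma),\qquad \sum_b\nu'(b)z_b\le q\,\nu'(\Sigma).$$
It contains the constant vector $q$, so it has an extreme point. This point has at most two fractional coordinates. Round such a coordinate $z_b$ to 0 if $\nu(b)<\eta/2$. Otherwise $\nu'(b)<\eta/2$, and we round it to 1. We obtain the indicator of a set $A$ with
$$\nu(\Sigma\setminus A)<(1-q_x)\,\nu(\Sigma)+\eta,\qquad \nu'(A)<q_{x'}\,\nu'(\Sigma)+\eta .$$
By (1), $Z$ contains neither vertex of the thread indexed by $(\kappa,A)$. This contradicts decodability.

Now label the variables independently, drawing the label of $x$ with probability proportional to $\mu_x+\mu'_x$ (arbitrarily if this measure is zero). For each constraint, both labels are mapped to its element $b$ with probability at least $(\eta/(2w))^2$. The lemma follows by taking expectations. ∎

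In both reductions we apply Theorem 2.1 with $\delta=(\eta/(2w))^2$. Since $d$ and $|\Sigma|$ are constants, the numbers of times, threads and options are polynomial.

### 3.3 Proof of Theorem 3.1(a) and (b)

Let $0<\varepsilon<1$. Put $\eta=\varepsilon/5$ and $w=3$, and choose $d>3/\eta$.

**Problem reduction.** The cores of $y_{\pi,\theta}$ and $y'_{\pi,\theta}$ are $[\min,\operatorname{first}[\pi]]$ and $[\operatorname{last}[\pi],\max]$. For each time $t$, add vertices $c_t,c'_t,s_t$ with cores $[\min,t]$, $[t,\max]$ and $[\min,\max]$, respectively. For each option $o$ with time $\tau$, the family $\mathcal F$ contains the indicator functions of
$$
\begin{aligned}
e_o&=\{c_t:t\ge\tau\}\cup\{s_t:t<\tau\}\cup\{y_{\pi,\theta}:\tau<\operatorname{first}[\pi]\text{ or }o\text{ keeps }y_{\pi,\theta}\},\\
f_o&=\{c'_t:t\le\tau\}\cup\{s_t:t\ge\tau\}\cup\{y'_{\pi,\theta}:\tau>\operatorname{last}[\pi]\text{ or }o\text{ keeps }y'_{\pi,\theta}\}.
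\end{aligned}
$$
We say that these functions have time $\tau$. Since $e_o\subseteq L$ and $f_o\subseteq R$, this defines a cover system $\mathcal S$.

**Yes-instances.** In Lemma 3.3 we have $B_\tau\subseteq e_{o(\tau)}\cup f_{o(\tau)}$. Thus $\operatorname{width}(\mathcal S)\le2$. All functions are 0/1-valued, so also $\mathit{ghw}(H_M(\mathcal S))\le2$.

**No-instances.** Suppose that every bag of some TD of $G$ has a cover of weight at most $3-5\eta$. We show that every proper time $\tau$ is decodable at some depth. By Lemma 3.5, this is impossible for a no-instance.

Fix such a cover of $Z_\tau$. Since $d>3/\eta$, there is a depth $j$ such that the functions with time in $\Delta_j(\tau)$ have total weight at most $\eta$. Put $\pi=\tau_{<j}$. Let $E_-,E_0,E_+$ be the total weights of the functions $e_o$ with time before $[\pi]$, in $[\tau_{\le j}]$, and after $[\pi]$, respectively. Define $F_-,F_0,F_+$ in the same way for the functions $f_o$.

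By Lemma 3.4, $Z_\tau$ contains $c_\tau$, $c'_\tau$ and every $s_t$. Covering $c_\tau$ and $c'_\tau$ requires
$$E_-+E_0\ge1-\eta,\qquad F_0+F_+\ge1-\eta.\tag{2}$$
Next take $t$ to be the time just before $[\tau_{\le j}]$, and then the last time of $[\tau_{\le j}]$. Covering these two vertices $s_t$ requires
$$F_-+E_0+E_+\ge1-\eta,\qquad F_-+F_0+E_+\ge1-\eta.\tag{3}$$

For $q\in[0,1]$, define
$$\Lambda(q)=E_-+(1-q)E_0,\qquad \Lambda'(q)=F_++qF_0.$$
The sum of the six weights is
$$\Lambda(q)+\Lambda'(q)+\big(F_-+E_++qE_0+(1-q)F_0\big),$$
and the bracket is at least $1-\eta$ by (3). Therefore $\Lambda(q)+\Lambda'(q)\le2-4\eta$ for all $q$. Together with (2), this gives $\Lambda(0)>\Lambda'(0)$ and $\Lambda(1)<\Lambda'(1)$. By continuity, some $q$ satisfies
$$\Lambda(q)=\Lambda'(q)\le1-2\eta.$$

For $a\in\Sigma$, let $\mu(a)$ be the weight of the functions $e_o$ whose option has time in $[\tau_{\le j}]$ and $\sigma_j=a$. Define $\mu'(a)$ likewise from the functions $f_o$. Then $\mu(\Sigma)=E_0$ and $\mu'(\Sigma)=F_0$.

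Let $x$ be the variable at $\tau_j$, and let $\theta=(\kappa,A)$ with $x$ a variable of $\kappa$. If $y_{\pi,\theta}\in Z_\tau$, its covering inequality gives
$$\mu\big(\varphi_{\kappa,x}^{-1}(\Sigma\setminus A)\big)\ge1-\eta-E_-\ge(1-q)E_0+\eta.$$
The second line of (1) follows in the same way from $\Lambda'(q)\le1-2\eta$. Finally, every thread is a path from $L$ to $R$, so $Z_\tau$ meets it. Hence $\tau$ is decodable at depth $j$.

Thus no-instances have $\operatorname{width}(\mathcal S)>3-\varepsilon$. As $\varepsilon$ is arbitrary, Lemma 3.2 gives (a). Multiplying every function by $2/k$ multiplies the width of the system by $k/2$, so Lemma 3.2 also gives (b). ∎

### 3.4 Proof of Theorem 3.1(c)

Put $h=\lfloor k/2\rfloor-2\ge1$ and $m=k-2h\ge4$. Let $0<\varepsilon<1$, $\eta=\varepsilon/(8h)$ and $w=4$. Choose an integer $d_0>4/\eta$ and put $d=hd_0$.

For $1\le\ell\le h$, *level* $\ell$ consists of the depths $(\ell-1)d_0+1,\dots,\ell d_0$. Its *windows* are the blocks whose prefix has length $(\ell-1)d_0$. They are ordered by time. A thread has the level of its depth, and its block lies in a unique window of that level, which we call its window. Each level will cost 2 in a yes-instance and almost 4 in a no-instance.

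**Problem reduction.** A thread with block $[\pi]$ and window $W$ has cores $[\operatorname{first}W,\operatorname{first}[\pi]]$ and $[\operatorname{last}[\pi],\operatorname{last}W]$. For every window $W$, add four vertices:

| vertex | $a_W$ | $a'_W$ | $c_W$ | $c'_W$ |
|---|---|---|---|---|
| core | $[\min,\operatorname{first}W]$ | $[\operatorname{last}W,\max]$ | $[\min,\operatorname{last}W]$ | $[\operatorname{first}W,\max]$ |

There are two kinds of functions. All values not specified are zero.

* For each level $\ell$ and option $o$, there are two *level-$\ell$ functions* $e^\ell_o$ and $f^\ell_o$. Let $W$ be the window of level $\ell$ containing the time of $o$. The function $e_o^\ell$ is 1 on the unprimed thread vertices of level $\ell$ kept by $o$, and $f_o^\ell$ is 1 on the primed ones kept by $o$. Both are $1/2$ on $a_U$ for $U>W$, on $c_U$ for $U\ge W$, on $a'_U$ for $U<W$, and on $c'_U$ for $U\le W$. Here $U$ ranges over the windows of level $\ell$.
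* For each time $t$, there is a function $g_t$. It is $1/m$ on each thread vertex whose core contains $t$ and whose block does not. It is also $1/m$ on each $a_W$ with $t=\operatorname{first}W$ and each $a'_W$ with $t=\operatorname{last}W$.

The cores in the supports of $e_o^\ell$, $f_o^\ell$ and $g_t$ contain $\operatorname{first}W$, $\operatorname{last}W$ and $t$, respectively. So all supports are cliques, and we have a cover system $\mathcal S$.

**Yes-instances.** The bag $B_\tau$ of Lemma 3.3 is covered by weight 1 on $e^\ell_{o(\tau)}$ and $f^\ell_{o(\tau)}$ for every $\ell$, and weight $m$ on $g_\tau$. The total is $2h+m=k$.

If $k$ is an integer, let $M$ be a multiple of $2m$. Take shift $0$ of each $e^\ell_{o(\tau)}$, shift $M/2$ of each $f^\ell_{o(\tau)}$, and the shifts $iM/m$ of $g_\tau$ for $0\le i<m$. These at most $k$ edges cover $B_\tau\times\mathbb Z_M$, so $\mathit{ghw}(H_M(\mathcal S))\le k$.

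**No-instances.** Suppose that every bag of some TD has a cover of weight at most $4h-\varepsilon$. Let $\tau$ be proper, and fix such a cover of $Z_\tau$. Let $\Gamma_\ell$ be the weight of the functions $g_t$ with $t\in\Delta_j(\tau)$ for some depth $j$ of level $\ell$. Let $\omega_\ell$ be $\Gamma_\ell$ plus the weight of all level-$\ell$ functions. No weight is counted for two levels, so some level $\ell$ has
$$\omega_\ell\le4-8\eta.$$
Let $W$ be the window of this level that contains $\tau$.

By Lemma 3.4, $c'_W\in Z_\tau$. Hence the level-$\ell$ functions with time in $W$ or later have weight at least 2. If $a_W\in Z_\tau$, then a further weight of at least 2 lies on the earlier level-$\ell$ functions and on $g_{\operatorname{first}W}$. Since $\tau$ is proper, $\operatorname{first}W$ first differs from $\tau$ at the first depth of level $\ell$. All this weight would therefore count towards $\omega_\ell$, giving $\omega_\ell\ge4$.

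So $a_W\notin Z_\tau$. Symmetrically, using $c_W$, we get $a'_W\notin Z_\tau$. For every thread $y,y'$ with window $W$, the sequence $a_W,y,y',a'_W$ is a path from $L$ to $R$. Hence $Z_\tau$ meets every such thread.

Since $d_0>4/\eta$, there is a depth $j$ of level $\ell$ such that the level-$\ell$ functions with time in $\Delta_j(\tau)$ have weight at most $\eta$. Put $\pi=\tau_{<j}$. Define $\mu,\mu'$ as in Section 3.3, using $e_o^\ell$ and $f_o^\ell$, and let $E_0,F_0$ be their total masses. Put $q=E_0/(E_0+F_0)$, or $q=0$ if both masses vanish. Then
$$(1-q)E_0=qF_0\le\frac{E_0+F_0}{4}\le1-2\eta-\frac{\Gamma_\ell}{4}.$$

If $g_t$ is nonzero on a thread vertex with block $[\pi]$, then $t\in W\setminus[\pi]$, so $g_t$ is counted in $\Gamma_\ell$. These functions therefore contribute at most $\Gamma_\ell/m\le\Gamma_\ell/4$ to that vertex. With $x$ and $\theta$ as in (1), $y_{\pi,\theta}\in Z_\tau$ now implies
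$$\mu\big(\varphi_{\kappa,x}^{-1}(\Sigma\setminus A)\big)\ge1-\eta-\Gamma_\ell/4\ge(1-q)E_0+\eta .$$
The second line of (1) is symmetric. Thus every proper time is decodable at some depth, which Lemma 3.5 excludes. Hence $\operatorname{width}(\mathcal S)>4h-\varepsilon$, and Lemma 3.2 gives (c). ∎

**Corollary 3.6.** *For rational $k$, Check(FHD, $k$) is solvable in polynomial time if $k<2$, and is NP-complete if $k\ge2$.*

*Proof.* The first part is elementary. Two nonadjacent vertices need total weight 2, so every bag with $\rho^*<2$ is a clique. For $k<2$, therefore, $\mathit{fhw}(H)\le k$ holds exactly when the primal graph is chordal and each of its maximal cliques has $\rho^*\le k$.

For $k\ge2$, hardness follows from Theorem 3.1(b). For membership in NP, guess a TD with at most $|V(H)|$ nodes and solve one linear program per bag. ∎

## 4 Efficient Computation of Decompositions of Width Three

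**Theorem 4.1.** *There is a polynomial-time algorithm that, given $H$, either returns an FHD of width at most 3 or correctly reports $\mathit{fhw}(H)>2$. The same holds for GHDs and $\mathit{ghw}$.*

We generate polynomially many candidate sets and run a dynamic program over the components they leave. This scheme and the use of minimal triangulations follow Bouchitté and Todinca [5]. Candidate bags for hypergraphs are used in [8]. The new step is to show that polynomially many candidates suffice if each bag may use one extra edge.

Let $G$ be the primal graph of $H$. Let $\mathcal B_0$ consist of the empty set, all singletons and all edges of $H$. Obtain $\mathcal B_{i+1}$ from $\mathcal B_i$ by adding, for all $X,Y\in\mathcal B_i$:

* the sets $X\cup Y$, $X\setminus Y$ and $N(X)$;
* the components of $G-X$;
* the maximal cliques of one minimal triangulation of $G-X$.

Our candidate family is $\mathcal B=\mathcal B_{20}$. It has polynomial size and can be computed in polynomial time.

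### 4.1 Bags of Width Two

We start with a standard property of minimal triangulations, in the form we need.

**Lemma 4.2.** *Every TD of $G$ can be replaced by one whose bags are subsets of the original bags and which has the following property. For all adjacent nodes $u,u'$, the set $B_{u'}\setminus B_u$ is nonempty and lies in a component $D(u,u')$ of $G-B_u$ with $N(D(u,u'))=B_u\cap B_{u'}$.*

*Proof.* Among the TDs whose bags are subsets of original bags, choose one with the fewest vertex pairs that share a bag. Contract tree edges until no bag is contained in an adjacent one.

Let $S=B_u\cap B_{u'}$. For each component $C$ of $G-S$, take a copy of the tree with all bags intersected with $N[C]$. Join all copies of $u$ to a new node with bag $S$. The result is a TD whose bags are subsets of old bags. By minimality, every pair in $B_{u'}$ still shares a bag.

Take $a\in B_{u'}\setminus S$, and let $C$ be its component in $G-S$. It follows that $B_{u'}\subseteq N[C]$, so $B_{u'}\setminus S\subseteq C$ and $N(C)=S$. Since $S$ separates $a$ from $B_u\setminus S$, the set $C$ is a component of $G-B_u$. ∎

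For the analysis, fix such a TD with an arbitrarily rooted tree $T$, in which each bag $B_u$ has a fractional edge cover $\gamma_u$ of weight at most 2. The algorithm does not know this TD. A *support edge* at $u$ is an edge with positive $\gamma_u$-weight. The bound of 2 immediately gives:

**(F1)** If $x,v\in B_u$ are distinct and nonadjacent, then every support edge contains exactly one of them. Each of the two classes has weight exactly 1.

A component $D$ of $G-B_u$ is *heavy* at $u$ if the edges meeting it have $\gamma_u$-weight at least 1, and *light* otherwise. An edge meets at most one component, so at most two components are heavy.

For every component $D$, the set $N(D)$ lies in an adhesion at $u$. By Lemma 4.2, there is therefore a vertex $x\in B_u\setminus N(D)$. The edges containing $x$ miss $D$ and have weight at least 1. This gives:

**(F2)** If $D$ is heavy, then the support edges meeting $D$ have weight exactly 1, and so do those missing $D$. A vertex of $B_u$ that lies in no edge of one class lies in every edge of the other.

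**Lemma 4.3.** *Every light component of $G-B_u$ belongs to $\mathcal B_4$. If $e,f$ are support edges at $u$, possibly equal, and every heavy component meets $e\cup f$, then $B_u\cup e\cup f\in\mathcal B_6$.*

*Proof.* Let $D$ be a component of $G-B_u$, and take $x\in B_u\setminus N(D)$. If $B_u\subseteq N[x]$, then $D$ is a component of $G-N[x]$. Otherwise, by (F1), the support edges avoiding $x$ have weight 1, and each of them contains $B_u\setminus N[x]$. There are then two cases.

* If $D$ is light, one such edge $g$ misses $D$. Then $D$ is a component of $G-(N[x]\cup g)$.
* If $D$ is heavy, one of $e,f$ meets $D$ and hence avoids $x$. Then $N(D)\subseteq N[x]\cup e\cup f$.

This proves the first statement. Put $U=B_u\cup e\cup f$. We have also shown that every component of $G-U$ is a component of some $G-(N[x]\cup g\cup e\cup f)$, where $g$ is an edge or empty. So it belongs to $\mathcal B_4$.

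By (F1), $K=B_u\setminus(e\cup f)$ is a clique of $G'=G-(e\cup f)$. If $K$ is empty, we are done. If $K\subseteq N(C)$ for a component $C$ of $G-U$, then $U=N(C)\cup e\cup f\in\mathcal B_6$.

In the remaining case, let $G''$ be any minimal triangulation of $G'$. Delete from $G''$ every edge that joins a component $C$ of $G'-K$ to a vertex outside $N_{G'}[C]$. The resulting graph contains $G'$. It is chordal, because it arises by gluing the chordal graphs $G''[N_{G'}[C]]$ to $K$ along cliques. By minimality, no edge was deleted. Hence no vertex outside $K$ is adjacent in $G''$ to all of $K$. So $K$ is a maximal clique of $G''$, and $U=K\cup e\cup f\in\mathcal B_3$. ∎

Call a tree edge $uu'$ *ambiguous* if $D(u,u')$ is heavy at $u$ and $D(u',u)$ is heavy at $u'$. By Lemmas 4.2 and 4.3, the adhesion of every other tree edge belongs to $\mathcal B_5$. Each node is incident with at most two ambiguous edges. Deleting all other edges therefore splits $T$ into paths, possibly single nodes, which we call *chains*.

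### 4.2 Coarsening the Chains

**Lemma 4.4.** *There are a rooted TD of $G$ with bags $B'_p$ and sets $X_p\in\mathcal B$ with the following properties, where $V_p$ is the union of the bags in the subtree rooted at $p$.*

1. *$B'_p\subseteq X_p$.*
2. *$X_p\cap V_c\subseteq X_c$ for every child $c$ of $p$.*
3. *$X_p\cap V_p\subseteq B_u\cup g$ for some node $u$ of $T$ and some edge $g$ of $H$.*

*Proof.* We cut each chain into segments and contract every segment to one node. Consider a chain $u_1,\dots,u_n$. Write $B_j=B_{u_j}$, $B[s,t]=B_s\cup\dots\cup B_t$ and $W=B[1,n]$. For $v\in W$, let $\operatorname{lo}(v)$ and $\operatorname{hi}(v)$ be the first and last index $j$ with $v\in B_j$.

**Approximating single bags.** For each edge $g$ of $H$, fix a bag containing it. Let $\operatorname{pos}(g)$ be the index of the chain node nearest to that bag. Then $g\cap W\subseteq B_{\operatorname{pos}(g)}$. If the bag is on the chain, $g\setminus W$ is empty. Otherwise $g\setminus W=g\setminus S$, where $S$ is the adhesion of the tree edge leaving the chain towards that bag. That tree edge is not ambiguous. In both cases, $g\setminus W\in\mathcal B_6$.

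For $j<n$, call a support edge at $u_j$ *forward* if it meets $D(u_j,u_{j+1})$. Its position exceeds $j$. Let $f_j$ be a forward edge of least position. For $j>1$, define *backward* edges symmetrically, and let $e_j$ be one of greatest position. For $1<j<n$, the forward and backward edges are the two classes of (F2).

If $n>1$, let $e_1$ be a support edge at $u_1$ that is not forward, chosen to meet the second heavy component if there is one. By (F2) it contains the nonempty set $B_1\setminus B_2$, so its position is 1. Choose $f_n$ symmetrically. If $n=1$, choose any $e_1,f_1$ as in Lemma 4.3.

Put $\alpha(j)=\operatorname{pos}(e_j)$ and $\beta(j)=\operatorname{pos}(f_j)$. For all $j$ we have
$$e_j\cap W\subseteq B_{\alpha(j)},\qquad f_j\cap W\subseteq B_{\beta(j)}.\tag{4}$$
A vertex $v\in B_j$ with $\operatorname{hi}(v)<\beta(j)$ lies in no forward edge. By (F2) and symmetry, every $v\in B_j$ therefore satisfies
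$$\operatorname{hi}(v)<\beta(j)\ \Rightarrow\ v\in e_j,\qquad \operatorname{lo}(v)>\alpha(j)\ \Rightarrow\ v\in f_j.\tag{5}$$
Lemma 4.3 applies to $e_j,f_j$. Removing $e_j\setminus W$ and $f_j\setminus W$ from the set it provides shows that
$$U_j:=(B_j\cup e_j\cup f_j)\cap W\in\mathcal B_8.$$

**Segments.** Let $u_r$ be the chain node nearest to the root. It remains a node of its own. We partition $1,\dots,r-1$ into segments from left to right. The segment starting at $s$ ends at the least $t\ge s$ for which one of the following holds:

* (i) $t=r-1$;
* (ii) $t=\beta(s)$;
* (iii) $t>s$ and $\alpha(t)\ge s$.

The indices $n,n-1,\dots,r+1$ are treated in the mirror-image way, so we discuss only the left side.

**Claim A.** *For every segment $[s,t]$, we have $B[s,t]\setminus B_t\subseteq B_s\cap e_s$.*

*Proof of Claim A.* Let $v\in B[s,t]\setminus B_t$ and $j=\operatorname{hi}(v)$, so $s\le j<t$. By (5), $v\in e_j$. If $j>s$, then $\alpha(j)<s$ by the choice of $t$, so $\operatorname{lo}(v)<s$ by (4). In any case $v\in B_s$. Since $\operatorname{hi}(v)<t\le\beta(s)$, (5) gives $v\in e_s$. ◇

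**Claim B.** *For every segment $[s,t]$ with $t<r-1$, there is $Y\in\mathcal B_{11}$ such that $B_t\cap B_{t+1}\subseteq Y$ and $\operatorname{hi}(v)\ge s$ for all $v\in Y\cap W$.*

*Proof of Claim B.* If (iii) holds, then $Y=U_t$ works by (4). Otherwise (ii) holds. Then $U_s\subseteq B[1,t]$, so $U_s$ is disjoint from $D=D(u_t,u_{t+1})$. Let $C$ be the component of $G-U_s$ containing $D$, and put $Y=N[C]$. Then $Y\supseteq N(D)=B_t\cap B_{t+1}$.

The bags meeting $C$ form a subtree that contains $u_{t+1}$ and avoids $u_s$. Every vertex of $Y$ occurs in one of these bags. So every vertex of $Y\cap W$ has $\operatorname{hi}(v)>s$. ◇

**The set of a segment.** For $Y\supseteq e_j\cap B_j$, define $U_j(Y)=U_j\setminus(e_j\setminus Y)$. Then
$$B_j\subseteq U_j(Y)\subseteq B_j\cup f_j\cup(e_j\cap Y).$$

Let $[s,t]$ be a segment. If $s=1$, put $X^-=U_1$. Otherwise let $Y$ be the set from Claim B for the preceding segment $[s',s-1]$, and put $X^-=U_s(Y)$. This is allowed because $\alpha(s)<s$ implies $e_s\cap B_s\subseteq B_{s-1}\cap B_s\subseteq Y$. By (4) and Claim B,
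$$e_s\cap Y\cap W\subseteq B[s',s-1].\tag{6}$$

Next put
$$X^+=\begin{cases}\emptyset&\text{if }t=s,\\ U_t&\text{if }t>s\text{ and }\alpha(t)\ge s,\\ U_t(X^-)&\text{if }t>s\text{ and }\alpha(t)<s.\end{cases}$$
The last case is allowed because there $e_t\cap B_t\subseteq B_s\subseteq X^-$.

The node $p$ obtained from the segment has bag $B'_p=B[s,t]$. We assign to it $X_p=X^-\cup X^+$. This set belongs to $\mathcal B_{16}$ and is contained in $W$. It contains $B_s\cup B_t$, so Property 1 holds by Claim A.

**Claim C.** *Let $v\in X_p$ with $\operatorname{lo}(v)\le t$. Then $v\in B[s,t]$, or else $s>1$ and $v\in e_s\cap B[s',s-1]$.*

*Proof of Claim C.* Suppose $v\notin B[s,t]$, so $\operatorname{hi}(v)<s$ and $s>1$. By (4), $v$ lies in neither $f_s$ nor $f_t$, and it does not lie in $e_t$ if $\alpha(t)\ge s$. The definition of $X^+$ now shows that $v\in X^-$. Thus $v\in e_s\cap Y$, and (6) applies. ◇

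We have $W\cap V_p=\{v\in W:\operatorname{lo}(v)\le t\}$. Claims A and C therefore give $X_p\cap V_p\subseteq B_t\cup e_s$, which is Property 3.

Let $c$ be the child of $p$ given by the preceding segment, and let $v\in X_p\cap V_c$. Then $\operatorname{lo}(v)\le s-1$. If $v\in B[s,t]$, then $v\in B_{s-1}$. Otherwise $v\in B[s',s-1]$ by Claim C. In both cases $v\in B'_c\subseteq X_c$, which is Property 2 for this child.

**The set of $u_r$.** Let $p=u_r$ and start from $U_r$. If $r>1$, remove $e_r\setminus X_c$, where $c$ is the segment containing $r-1$. If $r<n$, remove $f_r\setminus X_{c'}$, where $c'$ is the segment containing $r+1$. The result is $X_p\in\mathcal B_{19}$.

No vertex of $B_r$ is removed, because $e_r\cap B_r\subseteq B_{r-1}\subseteq X_c$, and symmetrically for $f_r$. This gives Property 1.

Let $v\in X_p\cap V_c$, so $\operatorname{lo}(v)\le r-1$. If $v\in e_r$, then $v\in X_c$ by construction. Otherwise $v\in B_r\cup f_r$, so $\operatorname{hi}(v)\ge r$ and $v\in B_{r-1}\subseteq X_c$. This gives Property 2 for $c$, and the case of $c'$ is symmetric.

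By (5), every vertex of $B_r\setminus f_r$ lies in $B_{\alpha(r)}$. With (4), this yields $X_p\subseteq U_r\subseteq B_{\alpha(r)}\cup f_r$, which is Property 3.

**Children in other chains.** Finally, let $p$ be any node arising from our chain, and let $c$ be a child from another chain. Our whole chain lies outside the subtree of $c$. Hence $X_p\cap V_c\subseteq W\cap V_c\subseteq B'_c\subseteq X_c$. This completes the proof of Property 2. ∎

### 4.3 Proof of Theorem 4.1

Let $\operatorname{cost}$ be $\rho^*$ for FHDs and $\rho$ for GHDs. We can test $\operatorname{cost}(X)\le3$ and find a corresponding cover in polynomial time, by linear programming or by trying all triples of edges.

A *state* is a component of $G-X$ for some $X\in\mathcal B$. Call a state $C$ *solvable* if some $X\in\mathcal B$ satisfies the following conditions:

* $N(C)\subseteq X$ and $X\cap C\ne\emptyset$;
* $\operatorname{cost}(X\cap N[C])\le3$;
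* every component of $G[C\setminus X]$ is solvable.

Since $N(C)\subseteq X$, the components in the last condition are components of $G-X$. They are thus smaller states. All solvable states can therefore be found in polynomial time, in order of size.

A solvable state $C$ yields a TD of $G[N[C]]$ with $N(C)$ in its root bag and all costs at most 3. Take $X\cap N[C]$ as the root bag and attach the decompositions of the smaller states. If every component of $G$ is solvable, the algorithm joins their decompositions and returns the result. Otherwise it reports that the width exceeds 2.

Suppose that $H$ has width at most 2 for the chosen measure. Apply Lemmas 4.2 and 4.4 to a decomposition witnessing this. Property 3 gives $\operatorname{cost}(X_p\cap V_p)\le3$ for all $p$. We prove the following by induction from the leaves: *every state $C$ with $N[C]\subseteq V_p$ and $N(C)\subseteq X_p$ is solvable.*

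Let $C'$ be a component of $G[C\setminus X_p]$. It is a component of $G-X_p$, and it avoids $B'_p$ by Property 1. As $C'\subseteq V_p$, all bags meeting $C'$ lie in the subtree of a single child $c$ of $p$. Thus $N[C']\subseteq V_c$, and Property 2 gives $N(C')\subseteq X_p\cap V_c\subseteq X_c$. By induction, $C'$ is solvable.

If $X_p\cap C=\emptyset$, then $C$ itself is such a component. Otherwise $X_p$ witnesses that $C$ is solvable. This completes the induction. Applied at the root, the statement shows that every component of $G$ is solvable. ∎

## 5 Conclusion and Future Work

For hypergraphs of generalized or fractional hypertree width at most 2, width 3 can be reached in polynomial time. No smaller constant can be guaranteed unless P = NP, even if the input has a GHD of width 2 and the output may use fractional covers. In addition, Check(FHD, $k$) is now classified for every rational $k$.

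Two questions remain. First, we have proved optimality only for $k=2$. For larger $k$, our lower bound on the approximation ratio is at least $3/2$ and tends to 2, and we do not know the exact threshold. The algorithm relies on (F1), which fails above width 2. Second, the candidate family $\mathcal B$ was chosen to keep the proof short, and the resulting polynomial has very large degree. A much smaller family would be needed in practice.
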